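\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Tensor train ranks of Wasserstein proximal operators]{Polynomial tensor train ranks for regularized Wasserstein proximal operators with nonconvex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that regularized Wasserstein proximal operators can be approximated in the tensor train (TT) format at a cost polynomial in the dimension and the inverse accuracy, without any convexity or weak coupling assumption. The energy is a potential energy plus an arbitrary nonnegative multiple of the entropy. This covers both the kernel formula used in noise-free sampling and the entropic Jordan--Kinderlehrer--Otto step, which has no closed form. The structural hypothesis is that the interactions in the data decay exponentially along the ordering of the coordinates. We show that the solution inherits this decay, with constants independent of the dimension, the step size and the one-variable potentials. For data in TT format on a mesh, this gives a deterministic algorithm with uniformly small relative error whose cost is linear in the number of nodes per coordinate. We also show that low TT ranks of the data alone do not suffice: a single proximal step can raise the rank from $d$ to $\exp(c\sqrt{d/\log d})$.
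\end{abstract}
\maketitle

\section{Introduction}

Many problems in sampling, Bayesian inference and mean field control require one to evolve a probability density in a high-dimensional space. A basic step in such an evolution is the Wasserstein proximal operator \cite{JKO}, which lowers an energy while paying for the transport of mass. Adding diffusion to the transport gives the regularized Wasserstein proximal operator. For a linear energy it is given by a kernel formula \cite{LLO}, on which a family of noise-free sampling algorithms is built \cite{TOL,HOL2}. For the Kullback--Leibler (KL) divergence it is the entropic Jordan--Kinderlehrer--Otto (JKO) step of Peyr\'e \cite{Peyre}, defined by a nonlinear fixed point equation. On a mesh with $n$ nodes per coordinate, both problems have $n^d$ unknowns.

Han, Osher and Li \cite{HOL} proposed to evaluate the kernel formula in the tensor train (TT) format \cite{Oseledets}, and Aksenov and Eigel \cite{AE} applied that format to the regularized JKO scheme. The approach is attractive because integration against the heat kernel does not increase TT ranks. However, the kernel formula also divides by such an integral, and the JKO step repeats divisions and fractional powers until convergence. These operations do not preserve ranks. The analysis of the sampler in \cite{HOL} is for Gaussian targets, and its authors single out non-Gaussian targets and the interaction between tensor methods and proximal kernels for further study. The question underlying both methods is whether the proximal operator has an approximation of moderate rank at all.

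Existing rank bounds concern densities that are given explicitly. Rohrbach, Dolgov, Grasedyck and Scheichl \cite{RDGS} treat Gaussians, and \cite{LTCXZ} treats densities associated with a gapped local Hamiltonian. Gottwald, Liu, Marzouk, Reich and Tong \cite{GLMRT} show that Gaussian smoothing of a strongly log-concave graphical model has an approximately local score, and localization is used to design a Schr\"odinger bridge sampler in \cite{GR}. The results closest to our argument come from the theory of one-dimensional Gibbs measures. Redig and Wang \cite{RW} and Piraino \cite{Piraino} show that one coordinatewise transformation preserves regularity classes of interactions. The decay rate is allowed to deteriorate, so these results do not control an unbounded number of transformations, nor their limit.

In this paper, we answer the question for data whose interactions decay exponentially along the ordering of the coordinates. Our main result, Theorem \ref{thm:main}, has the following form.
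\begin{quote}
\emph{For every step size, every positive diffusion coefficient and every entropy weight, the regularized Wasserstein proximal operator of such data, of TT rank $r$, has a TT approximation with uniform relative error $\delta$ and rank at most $r(2d/\delta)^{C}$. On a mesh, a deterministic algorithm computes it in $nr^2(2d/\delta)^{C}$ operations. The exponent $C$ is independent of $d$, $\delta$, $n$ and $r$.}
\end{quote}
The interactions may be arbitrarily strong, and the potential may be nonsmooth and have exponentially many wells. To our knowledge, this is the first polynomial complexity bound for the nonlinear problem in such a setting.

The proof has three ingredients. Firstly, we compare the effect of one kernel integration with an optimal stopping problem for a scalar Markov chain. The chain is the one used by Bressaud, Fern\'andez and Galves \cite{BFG}. The new point is that a suitable stopping time makes the amplification of long-range interactions arbitrarily close to one, so that any amount of contraction in the fixed point equation absorbs it. Secondly, the estimate is uniform over all product kernels, including singular ones. This lets us assemble the solution from problems of dimension $O(\log(d/\delta))$. Thirdly, the kernel integrals have no zeros in a complex neighborhood of the domain, so their reciprocals and fractional powers have short Taylor expansions.

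The exponent $C$ that we obtain is large, and the result is a complexity guarantee rather than a practical rank estimate. It extends to any fixed number of proximal steps as a rank bound, and it is uniform in the number of steps if a birth--death step is added (Theorem \ref{thm:long}). We do not treat a hard terminal constraint.

The remainder of the paper is organized as follows. Section \ref{sec:problem} defines the operator and its fixed point equation. Section \ref{sec:tt} recalls the TT format and states our assumption. Section \ref{sec:algo} presents the algorithm and its analysis. Section \ref{sec:examples} gives examples, including one where the assumption fails and the rank is superpolynomial.

\section{Problem Statement and Kernel Formula}\label{sec:problem}

Fix $T,\beta>0$ and $\gamma\ge0$. On $\mathbb R^d$, the regularized Wasserstein proximal of a density $\rho_0$ is the optimal terminal density in
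\[
\inf_{\rho,v}\ \int_0^T\!\!\int\frac12|v|^2\rho\,dx\,dt+\int\big(V+\gamma\log\rho(T,\cdot)\big)\rho(T,\cdot)\,dx,
\qquad \partial_t\rho+\nabla\cdot(\rho v)=\beta^{-1}\Delta\rho,\quad\rho(0,\cdot)=\rho_0 .
\]
The case $\gamma=0$ is the operator of \cite{LLO,HOL}. For $\gamma>0$, the terminal energy is $\gamma$ times the KL divergence to the density proportional to $e^{-V/\gamma}$, up to a constant.

We use the static form of this problem (see \cite{Leonard}) and, as in \cite{HOL}, restrict all integrals to a box. Let $(X,\sigma)$ be either $[-L,L]$ with Lebesgue measure, or a set of $n$ nodes in $[-L,L]$ with positive quadrature weights. Densities and integrals refer to products of $\sigma$, and $V$ and $\log\rho_0$ are bounded measurable functions on $X^d$. We define $\rho_T=\Prox(\rho_0)$ as the second marginal of the minimizer of
\begin{equation}\label{eq:static}
\iint\Big(\frac{|x-y|^2}{2T}+\frac2\beta\log\pi(x,y)\Big)\pi(x,y)+\int\big(V+\gamma\log q\big)q
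\end{equation}
over densities $\pi$ on $X^d\times X^d$ with first marginal $\rho_0$, where $q$ denotes the second marginal of $\pi$.

We introduce the notation
\[
\cK f(x)=\int e^{-\frac{\beta|x-y|^2}{4T}}f(y)\,\sigma^{\otimes d}(dy),\qquad \cL F=\log\cK e^{F},
\]
\[
\kappa=\frac{\beta\gamma}{2+\beta\gamma}\in[0,1),\qquad b=\exp\Big(-\frac{\beta V}{2+\beta\gamma}\Big),\qquad\Lambda=\frac{\beta L^2}{T},
\]
and $\osc F=\sup F-\inf F$. The optimality conditions are
\begin{equation}\label{eq:system}
\eta_0=\cK\eta_T,\qquad\hat\eta_0=\rho_0/\eta_0,\qquad\hat\eta_T=\cK\hat\eta_0,\qquad\eta_T=b\,\hat\eta_T^{-\kappa},\qquad\rho_T=\eta_T\hat\eta_T=b\,\hat\eta_T^{1-\kappa}.
\end{equation}
For $\gamma=0$ they reduce to the kernel formula $\rho_T=e^{-\beta V/2}\,\cK(\rho_0/\cK e^{-\beta V/2})$. In general they are solved by the scaling iteration
\begin{equation}\label{eq:iter}
w_0=0,\qquad u_k=\log b-\kappa w_k,\qquad v_k=\log\rho_0-\cL u_k,\qquad w_{k+1}=\cL v_k .
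\end{equation}
The following lemma is standard; see \cite{Peyre,CPSV}.

\begin{lemma}\label{lem:basic}
The functions $w_k$ converge uniformly to a limit $w$, and $\hat\eta_T=e^w$ determines the solution of \eqref{eq:system} and the unique minimizer of \eqref{eq:static}. Moreover,
\begin{equation}\label{eq:rate}
\osc w\le d\Lambda,\qquad\osc(w_k-w)\le\kappa^kd\Lambda .
\end{equation}
The map $\log\rho_0\mapsto w$ is Lipschitz with constant $1/(1-\kappa)$, both for the supremum norm and for $\osc$.
\end{lemma}

\begin{proof}
The operator $\cL$ is monotone and commutes with the addition of constants, so it is nonexpansive for the supremum norm and for $\osc$. Hence $w_k\mapsto w_{k+1}$ is a $\kappa$-contraction for both, and it is nonexpansive as a function of $\log\rho_0$. The kernel of $\cK$ takes values in $[e^{-d\Lambda},1]$, so $\osc\cL F\le d\Lambda$ for every $F$. This proves the convergence and the estimates.

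The density $\pi_*(x,y)=\hat\eta_0(x)e^{-\beta|x-y|^2/(4T)}\eta_T(y)$ has marginals $\rho_0$ and $\rho_T$, and \eqref{eq:system} gives $\frac2\beta\log\eta_T+V+\gamma\log\rho_T=0$. Therefore \eqref{eq:static} equals
\[
\frac2\beta\int\rho_0\log\hat\eta_0+\frac2\beta\,\mathrm{KL}(\pi\,|\,\pi_*)+\gamma\,\mathrm{KL}(q\,|\,\rho_T),
\]
which is minimal exactly at $\pi=\pi_*$.
\end{proof}

\section{Tensor Train Approximation and Decaying Interactions}\label{sec:tt}

A function on $X^d$ has TT rank at most $r$ if
\[
f(x)=g_1(x_1)g_2(x_2)\cdots g_d(x_d),
\]
where the core $g_i(x_i)$ is a real $r_{i-1}\times r_i$ matrix, $r_0=r_d=1$ and $r_i\le r$. We use the following elementary facts \cite{Oseledets}. The rank $r_i$ of a pointwise product is at most the product of the ranks $r_i$ of the factors. A \emph{separable} function is a product of univariate functions, and a sum of $Q$ separable functions has rank at most $Q$. On a mesh, integrating a TT against a separable function takes $O(dnr^2)$ operations. We count operations on real numbers, including $\exp$ and $\log$.

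Since \eqref{eq:system} contains divisions, we measure errors in a relative sense. A positive function $\tilde f$ is a \emph{$\delta$-approximation} of a positive function $f$ if
\[
\osc\log(\tilde f/f)\le\delta .
\]
If both are normalized to be probability densities, then $e^{-\delta}\le\tilde f/f\le e^\delta$ everywhere. In particular, their total variation distance and their KL divergence are at most $\delta$.

Next we quantify the interaction between distant coordinates. For a bounded function $F$ and an integer $j\ge0$, let
\begin{equation}\label{eq:omega}
\omega_F(j)=\sup\big|F(x_A,x_B,x_C)-F(x'_A,x_B,x_C)-F(x_A,x_B,x'_C)+F(x'_A,x_B,x'_C)\big| .
\end{equation}
The supremum is over all configurations and all partitions of $\{1,\dots,d\}$ into consecutive intervals $A,B,C$ with $|B|=j$. It is zero if $j\ge d-1$. The quantity $\omega_F(j)$ is a seminorm in $F$, is nonincreasing in $j$, and vanishes on sums of univariate functions.

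\begin{assumption}\label{ass}
There are $M\ge1$ and $\lambda>0$ such that $\omega_{\log\rho_0}(j)\le Me^{-\lambda j}$ and $\omega_{\log b}(j)\le Me^{-\lambda j}$ for all $j\ge0$.
\end{assumption}

The constant $M$ need not be small, and the univariate parts of $V$ and $\log\rho_0$ are unrestricted. Section \ref{sec:examples} verifies the assumption for several classes of data.

\section{A Tensor Train Algorithm on Overlapping Windows}\label{sec:algo}

Fix an integer $m\ge1$ and divide $\{1,\dots,d\}$ into consecutive intervals $I_1,\dots,I_\nu$ of length $m$, the last one possibly shorter. The family $\cW$ of \emph{windows} consists of
\[
I=I_j\cup I_{j+1}\quad(1\le j\le \nu-1)\ \text{ with sign }e_I=1,\qquad I=I_j\quad(2\le j\le \nu-1)\ \text{ with sign }e_I=-1 .
\]
If $\nu=1$, the only window is $I_1$, with sign $1$. Fix a point $o\in X^d$. For an interval $I$, let $b^I$ and $\rho_0^I$ be the functions on $X^I$ obtained by setting $x_i=o_i$ for $i\notin I$, without renormalization. Let $\cK_I$ and $\cL_I$ be the operators on $X^I$, and let $u_k^I,v_k^I,w_k^I$ be the iterates \eqref{eq:iter} for these data.

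The algorithm uses a subroutine $\Pow(H,p)$, which returns a piecewise Taylor polynomial of $(\cK_IH)^p$. It is specified in Lemma \ref{lem:pow}. The parameters $m$ and $k_*$ are of order $\log(2d/\delta)$ and are chosen in the proof of Theorem \ref{thm:main}.

\begin{algorithm}[H]
\caption{TT approximation of the regularized Wasserstein proximal operator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: TT cores of $\rho_0$ and $b$, and an accuracy $\delta$.
\For{each window $I\in\cW$ (in parallel)}
\State \textbf{Set} $H=b^I$.
\For{$k=1,\dots,k_*$}
\State \textbf{Compute} $\hat H=\rho_0^I\cdot\Pow(H,-1)$, and then $H=b^I\cdot\Pow(\hat H,-\kappa)$.
\EndFor
\State \textbf{Compute} $P_I=\Pow(\hat H,e_I(1-\kappa))$.
\EndFor
\State \textbf{Output}: the TT $\ b(x)\prod_{I\in\cW}P_I(x_I)$, divided by its integral.
\end{algorithmic}
\end{algorithm}

Sections \ref{sec:one} and \ref{sec:fixed} justify the reduction to windows. Section \ref{sec:pow} analyzes the subroutine, and Section \ref{sec:cost} derives the ranks and the cost.

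\subsection{Analysis of One Kernel Integration}\label{sec:one}

Here and in Theorem \ref{thm:decay} we allow an arbitrary product kernel. That is, $X$ is any standard Borel space and
\begin{equation}\label{eq:general}
\cL F(x)=\log\int e^{F(y)}\prod_{i=1}^dK_i(x_i,dy_i),
\end{equation}
where the $K_i$ are nonnegative kernels whose total masses are bounded above and bounded away from zero. No constant below depends on the kernels.

Given nonnegative numbers $(a_j)_{j\ge0}$, let $(N_t)$ be the Markov chain on $\{0,1,2,\dots\}$ with transitions
\begin{equation}\label{eq:chain}
j\to j+1\ \text{ with probability }e^{-a_j},\qquad j\to0\ \text{ with probability }1-e^{-a_j}.
\end{equation}
Unless stated otherwise, $N_0=0$.

\begin{lemma}\label{lem:stop}
Let $\ell\ge1$ and suppose that $\omega_F(j\ell)\le a_j$ for all $j\ge0$. Then, for every integer $t\ge0$ and every stopping time $\tau\le t$ of the chain,
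\begin{equation}\label{eq:stop}
\exp\big(\omega_{\cL F}(t\ell)\big)\le\E\exp(a_{N_\tau}).
\end{equation}
In particular, $\omega_{\cL F}(0)\le\omega_F(0)$.
\end{lemma}

\begin{proof}
Fix a partition $A,B,C$ with $|B|=t\ell$ and a configuration $x_B$. Let $\mu=\bigotimes_{i\in B}K_i(x_i,\cdot)$ and $Z(y_A,y_C)=\int e^{F(y_A,y_B,y_C)}\mu(dy_B)$. It suffices to prove
\begin{equation}\label{eq:cross}
Z(y_A,y_C)Z(y'_A,y'_C)\le\E[e^{a_{N_\tau}}]\,Z(y'_A,y_C)Z(y_A,y'_C)
\end{equation}
for all $y_A,y'_A,y_C,y'_C$. Indeed, integrating these four variables against the kernels issued from $x_A,x'_A,x_C,x'_C$ bounds the mixed difference of $\cL F$ from above. Exchanging $x_A$ and $x'_A$ bounds it from below.

Split $B$ into $t$ blocks of length $\ell$. Let $P$ and $P'$ be the probability measures on $X^B$ proportional to $e^{F(y_A,\cdot,y_C)}\mu$ and $e^{F(y'_A,\cdot,y_C)}\mu$. A \emph{history} $h$ at time $s$ consists of $y_A$ or $y'_A$, followed by values for the first $s$ blocks. Write $P(\cdot\,|\,h)$ for the conditional law of the next block under the corresponding measure, and put
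\[
R(h)=\frac{\int e^{F(h,y,y'_C)}\mu(dy)}{\int e^{F(h,y,y_C)}\mu(dy)},
\]
where the integrals are over the remaining blocks.

Suppose that two histories $h,h'$ at time $s$ agree in their last $j$ blocks. By \eqref{eq:omega}, the function $F(h',\cdot)-F(h,\cdot)$ of all later coordinates, including those in $C$, has oscillation at most $a_j$. Consequently
\begin{equation}\label{eq:compare}
R(h')\le e^{a_j}R(h),\qquad P(\cdot\,|\,h')\ge e^{-a_j}P(\cdot\,|\,h).
\end{equation}

We now generate histories $h_s$ and $h'_s$, starting from $y_A$ and $y'_A$, that agree in their last $N_s$ blocks. Suppose $N_s=j$. Draw the next block of $h_s$ from $P(\cdot\,|\,h_s)$, and independently toss a coin with success probability $e^{-a_j}$. On success, append the same block to $h'_s$ and set $N_{s+1}=j+1$. On failure, set $N_{s+1}=0$ and append to $h'_s$ a block with law
\[
\frac{P(\cdot\,|\,h'_s)-e^{-a_j}P(\cdot\,|\,h_s)}{1-e^{-a_j}},
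\]
which is a probability measure by \eqref{eq:compare}.

Given the joint past, each history is extended according to its own conditional law. Thus $R(h_s)$ and $R(h'_s)$ are martingales in the joint filtration. Furthermore, $N$ is the chain \eqref{eq:chain}, and it is independent of the process $(h_s)$. Optional stopping, \eqref{eq:compare} and this independence give
\[
R(h'_0)=\E R(h'_\tau)\le\E\big[e^{a_{N_\tau}}R(h_\tau)\big]=\E[e^{a_{N_\tau}}]\,R(h_0).
\]
This is \eqref{eq:cross}. The last assertion is the case $t=0$.
\end{proof}

We draw two consequences from \eqref{eq:stop}. For $z\ge1$ and $\ell\ge1$, define the seminorm
\[
S(F)=\sum_{j\ge1}z^j\omega_F(j\ell).
\]

\begin{lemma}\label{lem:two}
Let $\Omega\ge1$, $\theta=1-e^{-\Omega}$ and $\omega_F(0)\le\Omega$. There are constants $c_\Omega,C_\Omega>0$, depending only on $\Omega$, with the following properties. For all $t,\ell\ge1$,
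\begin{equation}\label{eq:coarse}
\omega_{\cL F}(t\ell)\le\omega_F(\ell)+C_\Omega\theta^t .
\end{equation}
If $1\le z\le\theta^{-1/2}$ and $S(F)\le c_\Omega$, then for every integer $J\ge1$,
\begin{equation}\label{eq:fine}
S(\cL F)\le z^JS(F)+Jz^J\omega_{\cL F}(\ell)+C_\Omega\big(J\theta^{J/2}+S(F)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $a_0=\Omega$ and $a_j=\omega_F(j\ell)\le\Omega$ for $j\ge1$. For $1\le i\le t$, stop the chain when it first reaches level $i$, or at time $t$ if it has not done so. Then \eqref{eq:stop} gives
\[
\exp\big(\omega_{\cL F}(t\ell)\big)\le e^{a_i}+\E\Big[e^{a_{N_t}}-1;\ \max_{s\le t}N_s<i\Big],
\]
and therefore
\begin{equation}\label{eq:level}
\omega_{\cL F}(t\ell)\le a_i+e^\Omega\,\E\Big[a_{N_t};\ \max_{s\le t}N_s<i\Big].
\end{equation}
For $i=1$ the expectation equals $\Omega\theta^t$, which proves \eqref{eq:coarse}.

For \eqref{eq:fine}, write $S=S(F)$ and $\vartheta=\theta^{1/2}$, and note that $z\le2$. The terms $t\le J$ of $S(\cL F)$ contribute at most $Jz^J\omega_{\cL F}(\ell)$. For $t>J$ we apply \eqref{eq:level} with $i=t-J$. Since $\sum_{t>J}z^ta_{t-J}=z^JS$, it remains to bound
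\begin{equation}\label{eq:paths}
\sum_{t>J}z^t\,\E\Big[a_{N_t};\ \max_{s\le t}N_s<t-J\Big].
\end{equation}

A path of the chain up to time $t$ is a sequence of completed excursions from $0$, followed by a final ascent of length $N_t$. Its contribution to \eqref{eq:paths} is at most the product of the following weights.
\begin{itemize}
\item An excursion of length one, called \emph{short}, has weight $z\theta\le\vartheta$.
\item An excursion of length $j+1\ge2$ has weight $z^{j+1}a_j$. These weights sum to at most $2S$.
\item A final ascent of length $j$ has weight $z^ja_j$. This is $\Omega$ for $j=0$, and the weights for $j\ge1$ sum to $S$.
\end{itemize}
Call the excursions of length at least two, and a nonempty final ascent, the \emph{long pieces} of the path.

In a path counted by \eqref{eq:paths}, every long piece has length at most $t-J$. If there is at most one long piece, there are therefore at least $J$ short excursions. For $S\le1$, such paths contribute at most
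\[
\sum_{k\ge J}\vartheta^k\big(\Omega+S+2(k+1)S\Omega\big)\le C_\Omega J\vartheta^J .
\]
Let $g=1/(1-\vartheta)$, which bounds the total weight of a run of short excursions. For $S\le c_\Omega:=1/(4g)$, the paths with at least two long pieces contribute at most
\[
\Omega g\sum_{k\ge2}(2Sg)^k+Sg\sum_{k\ge1}(2Sg)^k\le C_\Omega S^2 .
\]
This proves \eqref{eq:fine} after enlarging $C_\Omega$.
\end{proof}

The coefficient of $S(F)$ in \eqref{eq:fine} tends to one as $z\to1$, however large $\Omega$ is. This is why no weak coupling assumption will be needed.

\subsection{Analysis of the Nonlinear Iteration}\label{sec:fixed}

We analyze a slightly more general recursion than \eqref{eq:iter}, which will also cover repeated proximal steps. Let $\kappa,\kappa'\ge0$ with $\bar\kappa=\kappa+\kappa'<1$, let $0\le i(k)\le k$ be arbitrary indices, and set
\begin{equation}\label{eq:rec}
w_0=0,\qquad u_k=G-\kappa w_k,\qquad v_k=G_k+\kappa'w_{i(k)}-\cL u_k,\qquad w_{k+1}=\cL v_k .
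\end{equation}
The iteration \eqref{eq:iter} is the case $\kappa'=0$, $G=\log b$, $G_k=\log\rho_0$.

\begin{theorem}\label{thm:decay}
Let $\cL$ be of the form \eqref{eq:general}. Suppose that $G$ and all $G_k$ are bounded and satisfy $\omega_G(j),\omega_{G_k}(j)\le Me^{-\lambda j}$, where $M\ge1$. Then there are $M_1\ge1$ and $\lambda_1>0$, depending only on $M,\lambda,\kappa,\kappa'$, such that
\[
\omega_F(j)\le M_1e^{-\lambda_1j}\qquad\text{for all } j,k\ge0\text{ and }F\in\{u_k,\cL u_k,v_k,w_k\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a uniform bound at distance zero.} Let $\Omega=2M/(1-\bar\kappa)$. Suppose that $\omega_{w_i}(0)\le\Omega$ for $i\le k$. By Lemma \ref{lem:stop},
\[
\omega_{\cL u_k}(0)\le\omega_{u_k}(0)\le M+\kappa\Omega\le\Omega,\qquad\omega_{w_{k+1}}(0)\le\omega_{v_k}(0)\le2M+\bar\kappa\Omega=\Omega .
\]
Thus Lemma \ref{lem:two} applies to every $u_k$ and $v_k$ with this $\Omega$.

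\emph{Step 2: uniform convergence to zero.} Let $\alpha(j)$ be the supremum of $\omega_{w_k}(j)$ over all $k$ and over all dimensions, spaces, kernels and recursions \eqref{eq:rec} with the given $M,\lambda,\kappa,\kappa'$. The sequence $\alpha$ is nonincreasing and bounded by $\Omega$. Denote its limit by $\alpha_\infty$. Applying \eqref{eq:coarse} to $u_k$ gives
\begin{equation}\label{eq:step2}
\omega_{\cL u_k}(t\ell)\le Me^{-\lambda\ell}+\kappa\alpha(\ell)+C_\Omega\theta^t .
\end{equation}
Applying it next to $v_k$, with $t\ell$ in place of $\ell$, gives
\[
\alpha(t^2\ell)\le2Me^{-\lambda\ell}+\bar\kappa\,\alpha(\ell)+2C_\Omega\theta^t .
\]
Let $t\to\infty$ and then $\ell\to\infty$. We obtain $\alpha_\infty\le\bar\kappa\alpha_\infty$, so $\alpha_\infty=0$. Together with \eqref{eq:step2}, this shows that $\omega_{\cL u_k}(j)$ and $\omega_{\cL v_k}(j)$ tend to zero as $j\to\infty$, uniformly in $k$ and in the recursion.

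\emph{Step 3: exponential decay.} Let $\varepsilon=(1-\bar\kappa)/4$. We choose four constants in the following order.
\begin{enumerate}
\item Choose $s\in(0,c_\Omega]$ with $C_\Omega s\le\varepsilon/4$.
\item Choose $J$ with $C_\Omega J\theta^{J/2}\le\varepsilon s/4$.
\item Choose $z\in(1,\theta^{-1/2}]$ with $z^J\le1+\varepsilon/4$.
\item Using Step 2, choose $\ell$ so that $2J\omega_{\cL F}(\ell)\le\varepsilon s/4$ for all $F\in\{u_k,v_k:k\ge0\}$, and so that $M\sum_{j\ge1}z^je^{-\lambda j\ell}\le\varepsilon s$.
\end{enumerate}
All four depend only on $M,\lambda,\kappa,\kappa'$. We have $S(G),S(G_k)\le\varepsilon s$, and \eqref{eq:fine} yields, for $F\in\{u_k,v_k\}$,
\[
S(F)\le s\quad\Longrightarrow\quad S(\cL F)\le S(F)+\varepsilon s .
\]
Suppose that $S(w_i)\le s$ for $i\le k$, which is true for $k=0$. We obtain successively
\[
S(u_k)\le(\kappa+\varepsilon)s,\qquad S(\cL u_k)\le(\kappa+2\varepsilon)s,\qquad S(v_k)\le(\bar\kappa+3\varepsilon)s,\qquad S(w_{k+1})\le(\bar\kappa+4\varepsilon)s=s .
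\]
By induction, every function in the statement satisfies $\omega_F(j\ell)\le sz^{-j}$ for $j\ge1$. Step 1 and the monotonicity of $\omega_F$ complete the proof, with $\lambda_1=\ell^{-1}\log z$.
\end{proof}

We return to the heat kernel. Theorem \ref{thm:decay} controls the dependence of the solution on distant coordinates. Since it allows singular kernels, it also controls the dependence on distant data.

\begin{corollary}\label{cor:glue}
Under Assumption \ref{ass}, for all $k$ and $x$,
\begin{equation}\label{eq:glue}
\Big|w_k(x)-\sum_{I\in\cW}e_I\,w_k^I(x_I)\Big|\le dM_1e^{-\lambda_1m}.
\end{equation}
The same bound holds with $\cL u_k$ and $\cL_Iu_k^I$ in place of $w_k$ and $w_k^I$. It also holds for the recursion \eqref{eq:rec} under the hypotheses of Theorem \ref{thm:decay}, with the window data obtained by restricting $G$ and $G_k$.
\end{corollary}

\begin{proof}
Adjoin a symbol $*$ to $X$. Extend the one-dimensional kernel by $K_i(*,\cdot)=\delta_*$, and extend the data by reading a symbol $*$ in position $i$ as $o_i$. The extension does not increase $\omega$. Hence Theorem \ref{thm:decay} applies to the iterates $\bar u_k,\bar v_k,\bar w_k$ on $(X\cup\{*\})^d$.

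The extended kernel preserves the set of positions that carry $*$. By induction on $k$, the value of $\bar w_k$ at the configuration equal to $x$ on $I$ and to $*$ elsewhere is $w_k^I(x_I)$. Writing $A_j=I_1\cup\dots\cup I_j$, we see that for $2\le j\le\nu-1$ the expression
\[
w_k^{A_{j+1}}-w_k^{A_j}-w_k^{I_j\cup I_{j+1}}+w_k^{I_j}
\]
is a mixed difference \eqref{eq:omega} of $\bar w_k$ with $B=I_j$. Its absolute value is at most $M_1e^{-\lambda_1m}$. Summing over $j$ proves \eqref{eq:glue}. The other assertions have the same proof.
\end{proof}

\subsection{Analysis of Reciprocals and Fractional Powers}\label{sec:pow}

A window has $O(\log(2d/\delta))$ coordinates. Tabulating a function on it would give an exponent proportional to $\log n$, and no bound for a continuous variable. We avoid this by using analyticity. The absence of complex zeros for one-dimensional Gibbs measures is a classical phenomenon \cite{Ruelle}, and its use for Taylor approximation is in the spirit of \cite{Barvinok}. We prove the uniform statement that we need.

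\begin{lemma}\label{lem:zero}
Let $Y=(Y_1,\dots,Y_k)$ have a density proportional to $e^F$ with respect to a finite product measure, where $F$ is bounded and $\omega_F(j)\le M_1e^{-\lambda_1j}$. There is $c_0\in(0,1/4]$, depending only on $M_1$ and $\lambda_1$, such that for all measurable complex-valued functions $\chi_i$ with $|\chi_i|\le c_0$,
\[
\Big|\E\prod_{i=1}^k\big(1+\chi_i(Y_i)\big)\Big|\ge2^{-k}.
\]
\end{lemma}

\begin{proof}
Consider the chain \eqref{eq:chain} with $a_j=M_1e^{-\lambda_1j}$, started from level $l$. Let $\tau_0$ be its first positive time at $0$, and let $g_l(z)=\E_l[z^{\tau_0};\tau_0<\infty]$. For $1\le z\le e^{\lambda_1/2}$ we have $g_l(z)\le\sum_{t\ge1}z^ta_{l+t-1}\le Cz^{-l}$. Since $g_0(1)=1-\exp(-\sum_ja_j)<1$, we can fix $z>1$ in this range with $g_0(z)<1$. The renewal identity gives $\sum_{t\ge1}z^t\,\mathbb P_l(N_t=0)=g_l(z)/(1-g_0(z))$. Decomposing according to the last visit to $0$, we get
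\begin{equation}\label{eq:lyap}
\E_lz^{-N_t}\le z^{-l-t}+\sum_{s=1}^t\mathbb P_l(N_s=0)z^{s-t}\le C_1z^{-l-t}.
\end{equation}

For a function $H$ of $y_1,\dots,y_j$, let $[H]$ be the supremum of $z^l|H(y)-H(y')|$ over $l\ge0$ and over $y,y'$ that agree in their last $l$ coordinates. The coupling in Lemma \ref{lem:stop}, with blocks of length one, can be started with $N_0=l$ from two histories that agree in their last $l$ coordinates. Hence \eqref{eq:lyap} implies
\begin{equation}\label{eq:mix}
\big[\E(H\mid Y_1,\dots,Y_i)\big]\le C_1z^{-(j-i)}[H],\qquad i\le j .
\end{equation}

Let $Z_j=\E\big(\prod_{i>j}(1+\chi_i)\mid Y_1,\dots,Y_j\big)$ and $\bar Z_j=\E Z_j$. Then $Z_k=1$ and
\[
Z_i=1+\sum_{j>i}\E(\chi_jZ_j\mid Y_1,\dots,Y_i),\qquad\bar Z_{j-1}=\bar Z_j+\E(\chi_jZ_j).
\]
We prove $[Z_i]\le|\bar Z_i|$ by downward induction. If this holds for all $j>i$, then $|Z_j|\le2|\bar Z_j|$ for these $j$. It follows that $|\bar Z_{j-1}|\ge(1-2c_0)|\bar Z_j|$ and $[\chi_jZ_j]\le4c_0|\bar Z_j|$. By \eqref{eq:mix},
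\[
[Z_i]\le4c_0C_1|\bar Z_i|\sum_{t\ge1}\big(z(1-2c_0)\big)^{-t}\le|\bar Z_i|
\]
when $c_0$ is small enough. This closes the induction, and $|\bar Z_0|\ge(1-2c_0)^k\ge2^{-k}$.
\end{proof}

The next lemma defines the subroutine. It permits an inexact input, because the computed iterates need not satisfy the decay estimate.

\begin{lemma}\label{lem:pow}
Let $I$ be an interval with $1\le|I|\le2m$, and let $F$ be a bounded function on $X^I$ with $\omega_F(j)\le M_1e^{-\lambda_1j}$. Let $H>0$ satisfy $\|\log H-F\|_\infty\le4^{-2m-1}$. For $p\in[-1,1]$ and $\zeta\in(0,1)$ there is a positive function $\Pow(H,p)$ with
\[
\big\|\log\Pow(H,p)-p\log\cK_IH\big\|_\infty\le\zeta
\]
that is a sum of at most $Q=\zeta^{-1}(C(1+\Lambda))^{2m}$ separable functions, where $C=C(M_1,\lambda_1)$. On a mesh, if $H$ is a TT of rank $r$ times a sum of at most $Q$ separable functions, then $\Pow(H,p)$ can be computed in $O(nr^2Q^3)$ operations.
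\end{lemma}

\begin{proof}
Let $k=|I|$ and $h=cL/(1+\Lambda)$, with $c\le1$ to be chosen. The function $\cK_IH$ extends to an entire function on $\mathbb C^k$. For $x\in[-L,L]^k$ and $\xi\in\mathbb C^k$ with $|\xi|_\infty\le h$,
\[
\frac{\cK_Ie^F(x+\xi)}{\cK_Ie^F(x)}=\E\prod_i\big(1+\chi_i(Y_i)\big),\qquad1+\chi_i(y)=\exp\Big(\frac{\beta}{4T}\big(2\xi_i(y-x_i)-\xi_i^2\big)\Big),
\]
where $Y$ has a law of the form considered in Lemma \ref{lem:zero}. The exponent has modulus at most $2c$, so $|\chi_i|\le c_0$ for a suitable $c=c(M_1,\lambda_1)$. The ratio therefore has modulus at least $2^{-k}$. Also
\[
|\cK_IH(x+\xi)-\cK_Ie^F(x+\xi)|\le2\cdot4^{-k-1}(1+c_0)^k\,\cK_Ie^F(x)\le2^{-k-1}\cK_Ie^F(x).
\]
It follows that $\cK_IH(x+\xi)/\cK_IH(x)$ has modulus between $8^{-k}$ and $8^k$ on the polydisc $|\xi|_\infty\le h$. Its $p$-th power $\phi(\xi)$, with $\phi(0)=1$, is holomorphic there and obeys the same bounds.

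For real $\xi$ with $|\xi|_\infty\le h/2$, apply Cauchy's estimate to $t\mapsto\phi(t\xi)$ on $|t|\le2$. The Taylor polynomial of $\phi$ of total degree $D$ has error at most $8^k2^{-D}$, and hence relative error at most $64^k2^{-D}$. For $D=\lceil12m+\log_2(2/\zeta)\rceil$ this is at most $\zeta/2$, so the error in the logarithm is at most $\zeta$.

Partition $[-L,L]^k$ into $\lceil2L/h\rceil^k$ equal cubes. On each cube, define $\Pow(H,p)$ to be the Taylor polynomial of $(\cK_IH)^p$ of degree $D$ at the center. A monomial times the indicator of a cube is separable, and the number of such terms is
\[
\lceil2L/h\rceil^k\binom{D+k}{k}\le\lceil2L/h\rceil^{2m}\,2^{D+2m}\le Q .
\]

Each Taylor coefficient of $\cK_IH$ is the integral of $H$ against a product of derivatives of univariate Gaussians. For $H$ of the stated form, it costs $O(mnr^2Q)$ operations, and there are at most $Q$ coefficients. The coefficients of the $p$-th power follow from the binomial series, using $D$ multiplications of truncated power series on each cube. This takes $O(DQ^2)$ operations in total. Since $m,D\le Q$, the claimed cost follows.
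\end{proof}

\subsection{Ranks and Computational Complexity}\label{sec:cost}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $T,\beta>0$ and $\gamma\ge0$, and suppose that Assumption \ref{ass} holds. There is a constant $C$, depending only on $M$, $\lambda$ and $\kappa$, such that for every $\delta\in(0,1)$ the following statements hold with
\[
R=(2d/\delta)^{C\log(2+\beta L^2/T)} .
\]
\begin{enumerate}
\item[(i)] For every $p\in[-1,1]$, the functions $\eta_0^p$ and $\hat\eta_T^p$ have $\delta$-approximations of TT rank at most $R$. Consequently, if $\rho_0$ and $b$ have TT rank at most $r$, then $\hat\eta_0$, $\eta_T$ and $\rho_T$ have $\delta$-approximations of TT rank at most $rR$.
\item[(ii)] If $X$ is a mesh with $n$ nodes and TT representations of $\rho_0$ and $b$ of rank at most $r$ are given, then each of these approximations can be computed deterministically in at most $nr^2R$ operations. For $\rho_T$, this is done by Algorithm \ref{alg}.
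\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_*\ge1$ be the least integer with $\kappa^{k_*}d\Lambda\le\delta/3$, and set
\[
m=\big\lceil\lambda_1^{-1}\log(6M_1d/\delta)\big\rceil,\qquad\zeta=\frac{1-\kappa}{4}\min\Big\{4^{-2m-1},\frac{\delta}{12d}\Big\}.
\]
Then $k_*$ and the number $Q$ of Lemma \ref{lem:pow} are at most $(2d/\delta)^{C'\log(2+\Lambda)}$, with $C'=C'(M,\lambda,\kappa)$. The window data satisfy the bounds in Assumption \ref{ass}, so Theorem \ref{thm:decay} applies to $u_k^I$ and $v_k^I$.

(i) Consider
\begin{equation}\label{eq:product}
\prod_{I\in\cW}\Pow\big(\exp(v^I_{k_*-1}),\,e_Ip\big)(x_I).
\end{equation}
Its logarithm differs from $p\log\hat\eta_T=pw$ by three errors. The iteration error has oscillation at most $\delta/3$ by \eqref{eq:rate}. The window error has oscillation at most $2dM_1e^{-\lambda_1m}\le\delta/3$ by \eqref{eq:glue}. There are at most $2d$ Taylor errors, each of supremum norm at most $\delta/(12d)$, so their sum has oscillation at most $\delta/3$. Hence \eqref{eq:product} is a $\delta$-approximation of $\hat\eta_T^p$.

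Each pair of adjacent coordinates lies in at most three windows, and the other factors have rank one across that pair. The TT rank of \eqref{eq:product} is therefore at most $Q^3$. The function $\eta_0^p$ is treated in the same way, with $u^I_{k_*}$ in place of $v^I_{k_*-1}$. The remaining claims follow from $\hat\eta_0=\rho_0\eta_0^{-1}$, $\eta_T=b\hat\eta_T^{-\kappa}$ and $\rho_T=b\hat\eta_T^{1-\kappa}$.

(ii) Fix a window, and let $\epsilon_k=\|\log H-u_k^I\|_\infty$ after $k$ passes through the inner loop. Then $\epsilon_0=0$. Since $\cL_I$ is nonexpansive, the next $\hat H$ satisfies $\|\log\hat H-v_k^I\|_\infty\le\epsilon_k+\zeta$, and
\[
\epsilon_{k+1}\le\kappa(\epsilon_k+\zeta)+\zeta .
\]
By induction, $\epsilon_k\le2\zeta/(1-\kappa)$, and the input of every call satisfies the hypothesis of Lemma \ref{lem:pow}. The last call has total logarithmic error at most $4\zeta/(1-\kappa)\le\delta/(12d)$. The error analysis in (i) thus applies to the computed factors. The other functions are obtained by changing the last call to $\Pow(\hat H,e_Ip)$ or $\Pow(H,e_Ip)$.

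Restricting the input cores to a window costs $O(dnr^2)$. There are $O(dk_*)$ calls to the subroutine, each costing $O(nr^2Q^3)$. Forming and normalizing the output costs $O(dnr^2Q^6)$. The total is at most $nr^2R$ for a suitable $C$.
\end{proof}

The theorem also provides the score required by the samplers in \cite{TOL,HOL}. For differentiable $V$, we have $\nabla\log\rho_T=\nabla\log b+(1-\kappa)\nabla\log\cK\hat\eta_0$, and
\[
\partial_i\log\cK\hat\eta_0(y)=\frac{\beta}{2T}\Big(\frac{\cK(x_i\hat\eta_0)(y)}{\cK\hat\eta_0(y)}-y_i\Big).
\]
The quotient is the mean of a variable in $[-L,L]$. Replacing $\hat\eta_0$ by a $\delta$-approximation changes the underlying law by at most $\delta$ in total variation. Each component of the score is therefore obtained from TT contractions with error at most $\beta L\delta/T$, at every point $y$.

By Theorem \ref{thm:decay}, $\log\rho_T$ again satisfies the bound in Assumption \ref{ass}, with new constants. Hence the rank bound for $\rho_T$ holds after any fixed number of proximal steps, with an exponent depending on that number. This dependence disappears if each step is followed by a birth--death (Fisher--Rao) step toward a density $\rho^*$, in the spirit of \cite{GM,LLN}. For $\tau\in(0,1)$, consider
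\begin{equation}\label{eq:bd}
\rho^{(0)}=\rho_0,\qquad\rho^{(j+1)}\propto\big(\Prox\rho^{(j)}\big)^{1-\tau}(\rho^*)^\tau .
\end{equation}

\begin{theorem}\label{thm:long}
Suppose that Assumption \ref{ass} holds, that $\log\rho^*$ is bounded with $\omega_{\log\rho^*}(j)\le Me^{-\lambda j}$, and that $b^{1-\tau}(\rho^*)^\tau$ has TT rank at most $r$. Then every $\rho^{(j)}$ with $j\ge1$ has a $\delta$-approximation of TT rank at most $rR$. Here $R$ is as in Theorem \ref{thm:main}, with $C=C(M,\lambda,\kappa,\tau)$ independent of $j$. Moreover, \eqref{eq:bd} has a unique fixed point $\rho^{(\infty)}$, and
\[
\osc\log\big(\rho^{(j)}/\rho^{(\infty)}\big)\le2d\Lambda(1-\tau)^{j-1},\qquad j\ge1 .
\]
\end{theorem}

\begin{proof}
The system \eqref{eq:system} is homogeneous of degree one from $\rho_0$ to $\rho_T$, so we may omit normalizations. Let $w^{(j)}$ be the function $w$ of Lemma \ref{lem:basic} for the input $\rho^{(j)}$. Then
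\[
\log\rho^{(j+1)}=G'+\kappa'w^{(j)},\qquad G'=(1-\tau)\log b+\tau\log\rho^*,\qquad\kappa'=(1-\tau)(1-\kappa).
\]
By Lemma \ref{lem:basic}, the map $\log\rho^{(j)}\mapsto\log\rho^{(j+1)}$ is a contraction with constant $\kappa'/(1-\kappa)=1-\tau$, and $\osc w^{(j)}\le d\Lambda$. This proves the convergence statement.

Now replace each proximal step by a fixed number of scaling iterations, started from the last iterate of the previous step. The resulting sequence has the form \eqref{eq:rec} with $G=\log b$ and $\kappa+\kappa'<1$. During the first step, $G_k=\log\rho_0$ and $i(k)=0$. Afterwards, $G_k=G'$ and $w_{i(k)}$ is the last iterate of the previous step. Theorem \ref{thm:decay} and Corollary \ref{cor:glue} apply with constants independent of the number of iterations. As that number tends to infinity, the last iterate of step $j$ converges uniformly to $w^{(j)}$, by Lemma \ref{lem:basic} and induction on $j$. The construction \eqref{eq:product}, whose rank does not depend on the iteration index, therefore gives a $\delta$-approximation of $\exp(\kappa'w^{(j)})$ of rank at most $R$. Multiplying by $e^{G'}$ completes the proof.
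\end{proof}

The scheme \eqref{eq:bd} thus reaches its limit in $O(\log(d/\delta))$ steps, with polynomial ranks throughout. The limit carries a regularization bias and is in general different from $\rho^*$.

\section{Examples}\label{sec:examples}

\subsection{Nonconvex Potentials and Bayesian Inverse Problems}

\noindent\textbf{Example 1.} Let $V(x)=\sum_if_i(x_i)+\sum_ig_i(x_i,\dots,x_{i+p})$ with $|g_i|\le M_0$. Only terms that meet both $A$ and $C$ contribute to \eqref{eq:omega}, so $\omega_V(j)\le4M_0\max\{p-j,0\}$. This includes Ginzburg--Landau chains on a box. The constants in Theorem \ref{thm:main} do not depend on the $f_i$, and in particular not on the depth or the number of their wells. On a mesh, $b$ has TT rank at most $n^p$.

\medskip
\noindent\textbf{Example 2.} Let $V(x)=\frac12|\mathsf Ax-y|^2+\sum_if_i(x_i)$, where $|(\mathsf A^{\mathsf T}\mathsf A)_{ii'}|\le C_0e^{-c|i-i'|}$. Summing over pairs on opposite sides of the gap gives $\omega_V(j)\le C(C_0,c)L^2e^{-cj}$. The bound is independent of the observation $y$ and of the prior, which may be $f_i(t)=|t|$ or $f_i(t)=|t|^{1/2}$.

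\medskip
\noindent\textbf{Example 3.} Let $f$ be a TT with positive cores, and suppose that any two entries of the same matrix $g_i(x_i)$ have ratio at most $\Gamma$. By Birkhoff's theorem \cite{Birkhoff}, such a matrix contracts Hilbert's projective metric by the factor $(\Gamma-1)/(\Gamma+1)$. The row vectors produced by two configurations on $A$ have projective distance at most $2\log\Gamma$. Hence
\[
\omega_{\log f}(j)\le2\log\Gamma\,\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^j,
\]
whatever the rank of $f$.

\subsection{Low Ranks of the Data Are Not Sufficient}

Our last example shows that Assumption \ref{ass} cannot be replaced by a polynomial bound on the ranks of the data, even for the kernel formula. We use the following consequence of \cite{Razborov,Sherstov}: there is $c>0$ such that every real matrix within entrywise distance $1/3$ of
\begin{equation}\label{eq:int}
\big(\mathbf 1_{\{\langle x,x'\rangle>0\}}\big)_{x,x'\in\{0,1\}^k}
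\end{equation}
has rank at least $2^{c\sqrt k}$, for all large $k$.

\begin{proposition}\label{prop:lower}
Fix $T,\beta,L>0$. Let $\gamma=0$ and $X=\{-L,L\}$, with unit weights. There is $c>0$ such that, for infinitely many $d$, there are a positive density $\rho_0$ of TT rank at most $3$ and a positive function $b=e^{-\beta V/2}$ of TT rank at most $d$ for which every $\frac15$-approximation of $\rho_T$ has TT rank at least $\exp(c\sqrt{d/\log d})$.
\end{proposition}

\begin{proof}
Let $k$ be large, $p=\lceil3\Lambda^{-1}\log k\rceil$ and $d=6kp$. Divide the coordinates into $6k$ consecutive groups of size $p$. Identify a configuration that is constant on each group with a pair $(\xi,\xi')\in\{0,1\}^{3k}\times\{0,1\}^{3k}$, where $\xi$ describes the left half. Ignoring normalization, let $\rho_0$ be the indicator of these configurations, and let $b=\rho_0\,\langle\xi,\xi'\rangle$. These functions have TT ranks at most $2$ and $6k$.

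On such configurations, $\cK$ acts, up to a constant that cancels in $\rho_T=b\,\cK(\rho_0/\cK b)$, by flipping each bit independently with probability $\epsilon=(1+e^{\Lambda p})^{-1}\le k^{-3}$. Thus $\cK b=\sum_i\tilde\xi_i\tilde\xi'_i$, where a tilde replaces $0$ by $\epsilon$ and $1$ by $1-\epsilon$. We evaluate $\rho_T$ at
\[
\xi=(x,1^k,0^k),\qquad\xi'=(x',0^k,1^k),\qquad x,x'\in\{0,1\}^k .
\]
With $s=\langle x,x'\rangle$, its value is $s\,\E[1/\cK b]$, where $\cK b$ is evaluated at the randomly flipped pair. This is zero if $s=0$. If $s\ge1$, the following four events cover all cases.
\begin{itemize}
\item No bit flips. Then $\cK b=s+O(k\epsilon)$, and the contribution is $1+O(k\epsilon)$.
\item Some bit flips, and the inner product stays positive. This has probability at most $6k\epsilon$, and $\cK b\ge1/2$. The contribution is at most $12k^2\epsilon\le12/k$.
\item The inner product becomes zero, and at most $k$ of the $2k$ padding ones flip. This has probability at most $(2\epsilon)^s$, and $\cK b\ge k\epsilon/2$. The contribution is at most $4/k$.
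\item More than $k$ padding ones flip. This has probability at most $(4\epsilon)^k$, and $\cK b\ge\epsilon^2$. The contribution is at most $k4^k\epsilon^{k-2}$.
\end{itemize}
The resulting matrix in $(x,x')$ is therefore within entrywise distance $o(1)$ of \eqref{eq:int}. Since $\cK b>0$ everywhere, this remains true after adding a sufficiently small positive constant to $\rho_0$ and $b$. Their ranks are then at most $3$ and $6k+1\le d$.

After rescaling, a $\frac15$-approximation of $\rho_T$ agrees with it up to factors $e^{\pm1/10}$. For large $k$, the unfolding of this approximation at the middle coordinate thus has a submatrix within $1/3$ of \eqref{eq:int}. Its TT rank is at least $2^{c\sqrt k}$, and $k$ is of order $d/\log d$.
\end{proof}

\section{Conclusion}

We have shown that exponential decay of interactions along the ordering of the coordinates is preserved by the regularized Wasserstein proximal operator, for every step size and entropy weight and without convexity. As a result, the kernel formula and the entropic JKO step have polynomial TT ranks and can be computed deterministically at polynomial cost. Proposition \ref{prop:lower} shows that some hypothesis beyond low rank of the data is necessary.

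Several questions remain open. Our constants deteriorate as $\kappa\to1$, so the argument covers neither the Schr\"odinger bridge with two prescribed marginals nor the unregularized JKO step. Without a birth--death step, we have not obtained a rank bound that is uniform in the number of proximal steps. Finally, Theorem \ref{thm:main} concerns Algorithm \ref{alg}, and it would be useful to know whether the cross approximation used in \cite{HOL} finds approximations of comparable rank.

\end{document}
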